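# A Short Proof of the Asymptotic Validity of DART

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distance Assisted Recursive Testing (DART) tests hypotheses layer by layer on an aggregation tree, removing its discoveries as it goes. The main theorem of Li, Sung and Xie (2023) has two parts. The false discovery proportion is asymptotically at most the nominal level, and it converges to that level when almost all P-values are asymptotically uniform. We give a short, self-contained proof of both parts that never conditions on earlier rejections. In a null subtree, removing discoveries matters only if two different subsets both have small P-values, and this is rare. We also show that the theorem is false exactly as printed. It needs two provisos, on the size of the layers and on two boundary cases in the definition of strong signals. Both concern steps that the published proof takes for granted, and counterexamples show that neither can be dropped.

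**Keywords:** multiple testing, aggregation tree, false discovery proportion, selection effect, tail independence

## 1. Introduction

Combining the P-values of related hypotheses can reveal signals that are too weak to be found one at a time. DART (Li, Sung and Xie, 2023; LSX below) does this on a tree. It first tests single hypotheses, then merges the survivors into larger nodes and tests those. Theorem 3 of LSX asserts that the procedure asymptotically controls the false discovery rate (FDR).

The difficulty is selection: which nodes are tested on a layer depends on all earlier decisions. LSX address it by tracking the distribution of each node P-value conditional on the rejection path. We instead compare DART with a rule that uses the same thresholds but never removes anything. The two rules agree on any subtree in which at most one subset has a small P-value. The null counts of the second rule are sums of independent terms, so a law of large numbers applies to them.

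| Task | Published proof | This proof |
|---|---|---|
| Selection | Conditional laws, and a ratio of bivariate Gaussian integrals analyzed by critical points and L'Hôpital's rule (LSX Lemma 8) | A deterministic comparison and a one-line tail bound |
| Inexact null P-values | Induction with a sequence of truncation levels (LSX Lemma 7) | Replacement of coordinates, with no truncation |
| Random thresholds | Discretization and covariance bounds, repeated conditionally on each layer (LSX Lemma 9) | One unconditional law of large numbers |

We keep both conclusions and the full range of Conditions 1–4 of LSX. Those conditions alone do not imply the conclusions, however (Appendix D). We therefore state two things that the published proof leaves implicit: the layer-size assumption (3), and Condition 5 on strong signals.

Three lines of earlier work bear on this note.

- *Bottom-up testing.* To our knowledge, LSX give the only previous proof of this theorem. We borrow their plan of treating node errors first, their ways of bounding the number of discoveries, their threshold identity, and their classification of mixed nodes. Li and Xie (2024) analyze a different procedure, DART2, which retests the members of selected nodes. Li, Hu and Satten (2020) control node-level error rates.

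- *Empirical processes for the FDR.* Evaluating a uniform law of large numbers at a random threshold is standard (Genovese and Wasserman, 2004; Storey, Taylor and Siegmund, 2004; Liu, 2013). Lemma B.2 is a ratio limit theorem of the kind in Wellner (1978). We prove it by the textbook device of passing to the squares.

- *Gaussian tails and replacement.* The tail independence of imperfectly correlated Gaussian variables is due to Sibuya (1960). Replacing variables one at a time goes back to Lindeberg (1922), and LSX also use it.

None of these results is assumed below.

## 2. Preliminaries

The hypotheses $[m]$ split into nulls $\Omega_0$ and alternatives $\Omega_1$, with $m_1=|\Omega_1|$. Hypothesis $i$ has a P-value $T_i\in(0,1]$. Fix $\alpha\in(0,1)$ and put
$$\alpha_m=(m\log m)^{-1},\qquad a_m=\{m(\log m\log\log m)^{1/2}\}^{-1}.$$
Limits are taken as $m\to\infty$, and "whp" means with probability tending to one. The symbols $O$, $o$ and $o_P$ are uniform over hypotheses, nodes and the argument $t$. Positive constants $c,C$ may change from line to line.

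As in LSX, each null has a super-uniform reference variable $\tilde T_i$, meaning $\mathrm P(\tilde T_i\le p)\le p$, and
$$\sup_{i\in\Omega_0}\ \sup_{p\in[0,1]:\ \mathrm P(\tilde T_i<p)\ge a_m}\left|\frac{\mathrm P(T_i<p)}{\mathrm P(\tilde T_i<p)}-1\right|\to0. \tag{1}$$
Let $\tilde\Omega_0$ be the set of nulls whose reference variable is uniform. We read the reference laws as continuous, since LSX use their exact quantiles. Some such reading is needed, because $\tilde T_i\equiv1$ would make (1) vacuous.

Below the $a_m$-quantile of $\tilde T_i$, monotonicity gives $\mathrm P(T_i<p)\le 2a_m=o(1/m)$. Above it, (1) applies. Hence, for some $\delta_m\to0$ and all $p\in[0,1]$,
$$\frac{\mathrm P(T_i<p)+1/m}{p+1/m}\ \begin{cases}\le 1+\delta_m,& i\in\Omega_0,\\ \ge 1-\delta_m,& i\in\tilde\Omega_0.\end{cases} \tag{2}$$
Taking limits in $p$ gives the same bounds for $\mathrm P(T_i\le p)$. We use only (2), so exactly super-uniform discrete P-values are also covered.

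## 3. The DART Algorithm

### 3.1 Aggregation Tree

Fix integers $L\ge1$ and $M\ge2$, and let $K=M^{L-1}$. The tree is a deterministic sequence of partitions $\mathcal A^{(1)},\dots,\mathcal A^{(L)}$ of $[m]$, whose parts are called nodes. Layer 1 consists of the singletons. Each node on a higher layer is a union of at most $M$ children from the layer below. We call the top-layer nodes *blocks*. A block has at most $K$ elements.

A node is *branching* if it lies on layer 1 or has at least two children. Each set in the tree is branching on exactly one layer. Let $n_\ell$ be the total size of the branching nodes on layer $\ell$. We assume throughout that every layer aggregates a positive fraction of the hypotheses:
$$n_\ell\ge cm,\qquad \ell=1,\dots,L. \tag{3}$$
LSX use this without stating it. In proving their Lemma 9(2), they divide by the number of null nodes on a layer as though it had order $m$.

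### 3.2 Recursive Testing

With $\bar\Phi$ the standard Gaussian tail function, a nonempty set $S$ has P-value
$$T_S=\bar\Phi(X_S),\qquad X_S=|S|^{-1/2}\sum_{i\in S}\bar\Phi^{-1}(T_i).$$
Let $\mathcal R_\ell$ be the set of hypotheses rejected on the first $\ell$ layers, with $\mathcal R_0=\emptyset$. The *dynamic nodes* on layer $\ell$ are the sets $A\setminus\mathcal R_{\ell-1}$ for $A\in\mathcal A^{(\ell)}$. Such a set is a *candidate* if $\ell=1$ or if it meets at least two children of $A$. Write $\mathcal B^{(\ell)}$ for the set of candidates, and put
$$m^{(\ell)}=\sum_{S\in\mathcal B^{(\ell)}}|S|,\qquad Q_\ell(t)=\sum_{S\in\mathcal B^{(\ell)}}|S|\,I(T_S<t).$$
Starting from $\hat V_0=0$, define
$$\hat t_\ell=\sup\Big\{t\in[\alpha_m,\alpha]:\ \hat V_{\ell-1}+m^{(\ell)}t\le\alpha\big[(|\mathcal R_{\ell-1}|+Q_\ell(t))\vee1\big]\Big\},\qquad \hat V_\ell=\hat V_{\ell-1}+m^{(\ell)}\hat t_\ell. \tag{4}$$
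If the set in (4) is empty, take $\hat t_\ell=\alpha_m$. DART rejects every candidate with $T_S<\hat t_\ell$, together with all its members. The output is $\mathcal R=\mathcal R_L$.

The main text of LSX prints $m^{(\ell)}=|\mathcal B^{(\ell)}|$. The size-weighted count above is the one used in their proofs, for instance in their Lemma 10, and in Li and Xie (2024).

## 4. Asymptotic Validity

**Two error rates.** Let $V$ count the nulls rejected in nodes that contain only nulls. Let $W$ count the nulls rejected in nodes that contain an alternative. The weighted node-level and hypothesis-level false discovery proportions are
$$\mathrm{FDP}_{\rm node}=\frac{V}{|\mathcal R|\vee1},\qquad \mathrm{FDP}=\frac{V+W}{|\mathcal R|\vee1}, \tag{5}$$
and $\mathrm{FDR}=\mathrm E(\mathrm{FDP})$.

**Node-level control.** The first three conditions are those of LSX. Appendix A defines moderate, strong and weak signal-to-noise ratio (SNR).

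- *Condition 1.* $m_1=O(m^{r_1})$ for a constant $r_1<1/(K+1)$.
- *Condition 2.* The number $m_{\rm md}$ of moderate nodes in the tree is at least $c\log m$.
- *Condition 3.* The P-values outside some set $J$ of size $o(m_{\rm md})$ are mutually independent.

The published proof draws moderate nodes from every layer. We need only their total number, as Condition 2 states.

**Lemma 1.** *Assume (2), (3) and Conditions 1–3. Then $\mathrm{FDP}_{\rm node}\le\alpha+o_P(1)$. If $|\tilde\Omega_0|/m\to1$, then $\mathrm{FDP}_{\rm node}=\alpha+o_P(1)$.*

**Hypothesis-level control.** It remains to make $W$ negligible. The next definition and condition are also from LSX.

**Definition 2 (Concerning blocks).** *A block is concerning if it still contains both a null and an alternative after its strong and weak hypotheses are deleted.*

- *Condition 4.* There are $o(m_{\rm md})$ concerning blocks.

Condition 4 exempts strong hypotheses because LSX assert, without proof, that a strong node is rejected whole on its own layer. Their definition falls short of this in two cases. A strong pair can be split on layer 1, by a constant factor. A strong node with five or more members can miss its threshold, by a logarithmic factor. The following condition closes these two gaps.

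- *Condition 5.* For some $\omega_m\to\infty$, every strong node $S$ satisfies:
  - (i) if $|S|=2$, then $\mathrm P(T_i<\omega_m m_1/m)=o(1/m_1)$ for $i\in S$;
  - (ii) if $|S|\ge5$, then $\mathrm P\{T_S\ge m_{\rm md}/(\omega_m m)\}=o(1/m_1)$.

Part (i) is automatic if $m_1=o(m^{r_1})$. Part (ii) is automatic if $m_{\rm md}$ grows like a power of $m$. It is vacuous if $M^{L-2}\le4$, which covers every tree used in the experiments of LSX. Both parts hold in the Gaussian range by which LSX illustrate strong signals. Appendix D checks these claims.

**Theorem 3.** *Assume (2), (3) and Conditions 1–5, and let $\epsilon>0$.*

*(a) $\mathrm P(\mathrm{FDP}\le\alpha+\epsilon)\to1$, and $\limsup\mathrm{FDR}\le\alpha$.*

*(b) If $|\tilde\Omega_0|/m\to1$, then $\mathrm P(|\mathrm{FDP}-\alpha|\le\epsilon)\to1$, and $\mathrm{FDR}\to\alpha$.*

The proofs are in Appendices B and C.

## 5. Conclusion and Discussion

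Removing earlier discoveries has no first-order effect on the number of null nodes that DART rejects. This reduces node-level validity to a law of large numbers for the fixed tree. Hypothesis-level validity then follows from a counting argument about strong nodes.

Theorem 3 differs from the printed statement by assumption (3) and Condition 5, besides the readings noted in Sections 2 and 3.2 and Appendix A. Deleting any one of (3), Condition 5(i) or Condition 5(ii) makes it false. Like the original, the result is asymptotic and concerns trees of bounded depth.

## Appendix A. More Definitions

These are Definitions 4–6 of LSX. Put $u=m^{r_1-1}$. Fix a constant $C_1>0$ and a sequence $\eta_m=o(m^{-r_1})$.

**Definition 4 (Moderate SNR).** *A node $A$ is moderate if*
$$\mathrm P\big(T_A<\alpha_m,\ \text{and } T_D\ge u\sqrt{\log m}\text{ for all nodes }D\subsetneq A\big)\ge C_1. \tag{6}$$

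LSX print $\bar\Phi(u\sqrt{\log m})$ for the second cutoff. That quantity tends to $1/2$ and appears to be a misprint. Our reading can only increase $m_{\rm md}$, so the results also hold under the literal one.

**Definition 5 (Strong SNR).** *The reduced nodes on layer 1 are the singletons. On a higher layer, the reduced version of a node is the union of those of its reduced children that are not strong. A reduced node $S$ of size $k\ge1$ on a layer $\ell\le L-1$ is strong if*
$$\mathrm P\big(T_i\notin[u^{1/(k-1)},\,a_m^{1/k}]\big)\le\eta_m\quad\text{for all }i\in S, \tag{7}$$
*where the left endpoint is $0$ for $k=1$. Members of strong nodes are strong hypotheses.*

Thus a reduced node is a node with the strong nodes of lower layers deleted. By (2), strong hypotheses are alternatives for large $m$.

**Definition 6 (Weak SNR).** *An alternative $i$ is weak if $\mathrm P(T_i<u^{1/K})\le\eta_m$.*

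## Appendix B. Proofs of Main Theorems

Write $d=m_{\rm md}$, $\tau=u\sqrt{\log m}$ and $t^*=\max_\ell\hat t_\ell$. Note that $d\to\infty$ and $\tau\to0$. We use three short lemmas, proved in Appendix C.

**Lemma B.1.** *Let $S,S'$ be distinct nonempty sets of nulls outside $J$, contained in one block.*

*(a) For $t\in[0,1]$, any such set $S$ satisfies $\mathrm P(T_S<t)\le t+o(t+1/m)$, with equality if $S\subset\tilde\Omega_0$.*

*(b) For $t\le\tau$, we have $\mathrm P(T_S<t,\ T_{S'}<t)=o(t+1/m)$.*

**Lemma B.2.** *Let $N(t)$, $t\in[0,1]$, be a sum of independent nondecreasing processes with values in $[0,K]$, and let $0\le n\le m$. If $\mathrm EN(t)\le nt+o(mt+1)$, then $N(t)\le nt+o_P(mt+d)$ simultaneously for all $t$. The same holds with equality in both places.*

**Lemma B.3.** *For large $m$ and every $\ell$:*

*(a) $\hat V_\ell\le\alpha|\mathcal R_\ell|+1$;*

*(b) $\hat V_\ell\ge\alpha|\mathcal R_\ell|$ if $\hat t_\ell<\alpha$;*

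*(c) $\alpha Q_\ell(t)\le mt+1$ if $\hat t_\ell<t\le\alpha$.*

We also need the P-value $\psi_k(p)$ of $k$ hypotheses whose P-values all equal $p$. Since $\bar\Phi(x)\asymp x^{-1}e^{-x^2/2}$ as $x\to\infty$,
$$\psi_k(p)=\bar\Phi\big(\sqrt k\,\bar\Phi^{-1}(p)\big)\asymp p^k\{\log(1/p)\}^{(k-1)/2}\qquad(p\to0). \tag{8}$$
By monotonicity, for $2\le k\le K$,
$$1\le|S|\le k\ \text{ and }\ \min_{i\in S}T_i\ge u^{1/k}\quad\Longrightarrow\quad T_S\ge\psi_k(u^{1/k})\ge c\,u\sqrt{\log m}. \tag{9}$$

### Proof of Lemma 1

Call a block *clean* if it avoids $\Omega_1\cup J$. By Lemma B.1(a), every moderate node meets $\Omega_1\cup J$, so $d\le L(m_1+o(d))$. Hence $d=O(m_1)$, and only $O(m_1)$ blocks are not clean.

Let $N_\ell(t)=\sum_A|A|\,I(T_A<t)$, summed over the branching nodes of layer $\ell$ that lie in clean blocks. These nodes are deterministic and disjoint. Lemmas B.1(a) and B.2 give
$$N_\ell(t)\le n_\ell t+o_P(mt+d)\quad\text{for all }t\in[0,1]. \tag{10}$$
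If $|\tilde\Omega_0|/m\to1$, then all but $o(m)$ blocks are clean and contained in $\tilde\Omega_0$, so (10) is an equality.

*Step 1: the thresholds are small.* We show by induction on $\ell$ that, whp,
$$m^{(\ell)}=(1+o(1))n_\ell,\qquad |\mathcal R_\ell|=O(m_1),\qquad \hat t_\ell=O(m_1/m). \tag{11}$$
Suppose $|\mathcal R_{\ell-1}|=O(m_1)$. In a block that avoids $\mathcal R_{\ell-1}$, the candidates are exactly the branching nodes. So $m^{(\ell)}=n_\ell+O(m_1)$, and (3) gives the first claim.

All but $O(m_1)$ blocks are clean and avoid $\mathcal R_{\ell-1}$. By (10), (3) and Lemma B.3(a),
$$|\mathcal R_\ell|\le N_\ell(\hat t_\ell)+O(m_1)\le(1+o_P(1))\,m^{(\ell)}\hat t_\ell+O(m_1)\le(\alpha+o_P(1))|\mathcal R_\ell|+O(m_1).$$
Since $\alpha<1$, the second claim follows. The third follows from $m^{(\ell)}\hat t_\ell\le\alpha|\mathcal R_\ell|+1$. In particular, $t^*=O(u)=o(\tau)$ whp.

*Step 2: there are many discoveries.* At least $d/(KL)-o(d)$ blocks avoid $J$ and contain a moderate node. Choose one such node in each. Their events in (6) are independent, so by Chebyshev's inequality at least $cd$ of them occur whp.

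If the event occurs for $A$ and $t^*<\tau$, then $A$ stays intact until the layer where it is branching. It is rejected there, because $T_A<\alpha_m$. Thus $|\mathcal R|\ge cd$ whp. Together with (11) and Lemma B.3(a,b), this gives, whp,
$$mt^*+d=O(|\mathcal R|),\qquad \sum_\ell n_\ell\hat t_\ell=(1+o(1))\hat V_L=(\alpha+o(1))|\mathcal R|. \tag{12}$$

*Step 3: selection is negligible.* Let $N_*(t)$ count the clean blocks having two distinct nonempty subsets with P-values below $t\wedge\tau$. A block has at most $4^K$ pairs of subsets, so $\mathrm EN_*(t)=o(mt+1)$ by Lemma B.1(b). Lemma B.2 with $n=0$, followed by (12), gives $N_*(t^*)=o_P(|\mathcal R|)$.

When $t^*<\tau$, every other clean block has at most one subset with P-value below $t^*$. In such a block, compare DART with the rule that rejects each branching node $A$ of layer $\ell$ when $T_A<\hat t_\ell$. The two rules test the same sets up to and including the first layer on which either rejects. Neither can reject again, since that would require a second subset with P-value below $t^*$. So they agree on this block. The clean blocks therefore contribute
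$$\sum_\ell N_\ell(\hat t_\ell)+o_P(|\mathcal R|)$$
to $V$.

*Step 4: the other blocks.* Blocks meeting $J$ contribute $o(d)$ to $V$. At most $Km_1$ nulls share a block with an alternative, and there are none unless $K\ge2$. Condition 1 gives $m_1u^{1/K}\to0$. By (2) and a union bound, whp,
$$T_i\ge u^{1/K}\quad\text{for every null }i\text{ sharing a block with an alternative}. \tag{13}$$
By (9) and $t^*=O(u)$, no set consisting of such nulls is rejected. Hence, by (10) and (12),
$$V=\sum_\ell N_\ell(\hat t_\ell)+o_P(|\mathcal R|)\le\sum_\ell n_\ell\hat t_\ell+o_P(|\mathcal R|)=(\alpha+o_P(1))|\mathcal R|.$$
Equality holds whenever it holds in (10). ∎

### Proof of Theorem 3

By (5), Lemma 1 and (12), it suffices to show $W=o_P(d)$. The statements about the FDR then follow because $0\le\mathrm{FDP}\le1$.

Only blocks containing both a null and an alternative contribute to $W$. Discard the $o(d)$ concerning ones. At most $m_1$ blocks remain, and all their members are null, weak or strong.

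A union bound shows that the following hold whp in these blocks. Every null or weak member has $T_i\ge u^{1/K}$, by (13) and Definition 6. Every strong member lies in its interval (7). None of the exceptional events in Condition 5 occurs. We work on this event and on (11), and draw two consequences.

**(A)** *If a nonempty subset $S$ of a remaining block has no strong member, or is a proper subset of a strong node, then $T_S>t^*$.* In the first case, use (9) with $k=K$. For a strong node of size $k\ge3$, use (9) with $k-1$. For a strong pair, use Condition 5(i).

**(B)** *There is a deterministic $b=o(d/m)$ such that $T_S<b$ for every strong node $S$ in these blocks.* For $|S|\ge5$, this is Condition 5(ii). For $|S|=k\le4$, (8) and Condition 2 give
$$T_S\le\psi_k(a_m^{1/k})=O\big(a_m(\log m)^{3/2}\big)=o(d/m).$$

Call one of these strong nodes *missed* if it is a candidate on its own layer but is not rejected there. If layer $\ell$ has a missed node, then $\hat t_\ell<b$ by (B). By Lemma B.3(c), that layer has at most
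$$Q_\ell(b)\le(mb+1)/\alpha=o(d)$$
missed nodes. Discard the $o(d)$ blocks containing a missed node.

In every block still left, DART rejects exactly the strong nodes. Indeed, suppose this is true below layer $\ell$. Then the dynamic nodes on layer $\ell$ are the reduced nodes.

- A reduced node that is not strong either has no strong member or is a proper subset of a strong node on a higher layer. By (A), it is not rejected.
- A strong node is a candidate. Otherwise it would equal a reduced child that is not strong, although (7) depends only on the set. It is not missed, so it is rejected.

This completes the induction. Strong nodes contain no nulls, so only the discarded blocks contribute to $W$. Each contributes at most $K$, and therefore $W=o(d)$ whp. ∎

## Appendix C. Proofs of Lemmas

**Proof of Lemma B.1.** Both events are preserved when any P-value decreases. So, given the other coordinates, each event says that $T_i$ lies in an initial interval of $(0,1]$. Replace the at most $K$ P-values involved by independent uniform variables, one at a time, and apply (2) at each step. Writing $\mathrm P_0$ for probability under uniform P-values, each event $G$ satisfies
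$$\mathrm P(G)+1/m\le(1+\delta_m)^K\{\mathrm P_0(G)+1/m\}.$$
The reverse inequality holds with $(1-\delta_m)^K$ if all indices lie in $\tilde\Omega_0$. Under $\mathrm P_0$, the variable $T_S$ is uniform, which proves (a).

Under $\mathrm P_0$, the variables $X_S$ and $X_{S'}$ are jointly Gaussian and standardized. Their correlation $|S\cap S'|/\sqrt{|S||S'|}$ is at most some $\rho<1$ depending only on $K$. With $z=\bar\Phi^{-1}(t)\to\infty$,
$$\mathrm P_0(T_S<t,\ T_{S'}<t)\le\mathrm P_0(X_S+X_{S'}>2z)\le\bar\Phi\big(z\sqrt{2/(1+\rho)}\big)=o(t).$$
This proves (b). ∎

**Proof of Lemma B.2.** Let $t_j=(j^2/m)\wedge1$. By independence, $\operatorname{Var}N(t_j)\le K\,\mathrm EN(t_j)\le C(j^2+d)$. Hence
$$\mathrm E\sup_{j\ge0}\left(\frac{N(t_j)-\mathrm EN(t_j)}{j^2+d}\right)^2\le\sum_{j\ge0}\frac{C}{j^2+d}\to0.$$
Given $t$, choose $j<\sqrt m$ with $t_j\le t\le t_{j+1}$. Then $N(t_j)\le N(t)\le N(t_{j+1})$, and
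$$m(t_{j+1}-t_j)\le2j+1\le2d^{-1/2}(j^2+d)\le2d^{-1/2}(mt+d).$$
So the estimates at the two grid points carry over to $t$. ∎

**Proof of Lemma B.3.** The function $Q_\ell$ is left-continuous. If the set in (4) is nonempty, its supremum therefore belongs to it, and $\hat V_\ell\le\alpha(|\mathcal R_\ell|\vee1)$. If it is empty, then $\hat V_\ell\le\hat V_{\ell-1}+1/\log m$. By induction, $\hat V_\ell\le\alpha|\mathcal R_\ell|+\alpha+\ell/\log m$, which gives (a).

For $\hat t_\ell<t\le\alpha$, the inequality in (4) fails, so
$$\hat V_{\ell-1}+m^{(\ell)}t>\alpha\big(|\mathcal R_{\ell-1}|+Q_\ell(t)\big)\ge\alpha|\mathcal R_\ell|.$$
Letting $t\downarrow\hat t_\ell$ gives (b). Bounding $\hat V_{\ell-1}$ by (a) gives (c). ∎

## Appendix D. Additional Details on the Two Provisos

This appendix is not needed for the proof of Theorem 3.

### D.1 When Condition 5 Is Automatic

If $m_1=o(m^{r_1})$, then (7) gives part (i) for any $\omega_m\le m^{r_1}/m_1$.

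By (7) and (8), a strong node of size $k$ has $T_S=o\{(\log m)^{k/2-1}/m\}$ outside an event of probability at most $k\eta_m$. So part (ii) holds whenever $(\log m)^{k/2-1}=O(d)$ for the sizes $k$ that occur. These sizes are at most $M^{L-2}$.

In the Gaussian example of LSX, $T_i=2\bar\Phi(|Z_i|)$ with $Z_i$ Gaussian of unit variance. The range of means in their display (8) ensures $\gamma_m/\sqrt k<|Z_i|<\beta_m/\sqrt{k-1}$ with probability $1-o(m^{-r_1})$, where
$$e^{-\beta_m^2/2}=u\log m,\qquad e^{-\gamma_m^2/2}=m^{-1}(\log\log m)^{-1/2}.$$
For $k=2$, this gives $T_i\ge cu\sqrt{\log m}$. For every $k$, our (8) gives $T_S=O(a_m)$. Both parts of Condition 5 follow.

### D.2 Counterexamples to the Printed Statement

Take $\alpha<1/2$ and $r_1=1/100$. In each example, the null P-values are independent and uniform, and the alternative P-values are constants. There are $\lceil\log m\rceil$ singleton blocks, each an alternative with P-value $m^{-2}$. These supply Condition 2. Every alternative is strong or weak, and Conditions 1–4 all hold.

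Each tree is an output of Algorithm 1 of LSX. To see this, give two hypotheses distance $\ell-1$ if they first share a node on layer $\ell$, and distance $L$ if they never do. Use the distance threshold $\ell-1$ on layer $\ell$.

In Examples 1 and 2, the unspecified hypotheses are nulls in complete $M$-ary blocks, with fewer than $K$ left over as singletons. Then (3) holds. Lemma 1 and (11) give $\mathrm{FDP}=\alpha+W/|\mathcal R|+o_P(1)$ and $|\mathcal R|=O(m_1)$ whp. To contradict part (a) of the theorem, it thus suffices to show $W\ge cm_1$ whp.

**Example 1 (only Condition 5(i) fails).** Let $M=L=3$. Form $s=\lceil m^{r_1}/\alpha\rceil$ blocks with three children each: a null singleton and two pairs of alternatives. Each pair has P-values $(u,\,u\log m)$ and is strong.

The value $t=2u$ satisfies the inequality in (4) on layer 1, while $t^*=O(u)$ whp. So layer 1 removes exactly the first member of each pair. By (13), the null survives. The three survivors are next tested together on layer 3.

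If the null has P-value at most $1/2$, the combined P-value is at most $m^{-4(1-r_1)/3+o(1)}<\alpha_m$, and the node is rejected. Hence $W\ge s/3\ge cm_1$ whp.

**Example 2 (only Condition 5(ii) fails).** Let $M=3$ and $L=4$. Form $s=\lceil\log m\rceil$ blocks with three children each: a null singleton and two nodes of five alternatives. Each five-element node has children of sizes two and three, and all its P-values equal $a_m^{1/5}$. These nodes are strong, and their descendants are not.

By (11), $t^*=O(\log m/m)$ whp. By (8), each five-element node has P-value of order $a_m(\log m)^2$, which is of larger order than $t^*$. Its subsets have larger P-values still. So, using (13), these blocks reach layer 4 intact whp.

If the null has P-value at most $1/2$, its block has P-value at most $m^{-20/11+o(1)}<\alpha_m$ and is rejected. Again $W\ge s/3\ge cm_1$ whp.

**Example 3 (only (3) fails).** Let $M=L=2$. Form $s=\lceil\log m\rceil$ pairs, each with a null and a weak alternative of P-value $m^{-1/4}$. All remaining nulls are singleton blocks.

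Apply Lemma 1 and (11) to layer 1 alone. Whp it makes $O(s)$ discoveries and touches no pair, and a fraction $\alpha+o_P(1)$ of its discoveries is false.

Whp, the nulls in the pairs all have $\bar\Phi^{-1}(T_i)\ge-C\sqrt{\log\log m}$, so all pair P-values are below $\alpha/2$. By Lemma B.3(a), the value $t=\alpha/2$ then satisfies the inequality in (4) on layer 2. Every pair is rejected, and whp
$$\mathrm{FDP}=\frac{\alpha|\mathcal R_1|+s}{|\mathcal R_1|+2s}+o_P(1)\ge\alpha+c.$$
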